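# Determining optimal oblique splits on i.i.d. training data: near-linear expected time for two attributes and exponent d/2 for any fixed number d

Claude

*Autonomous unpublished manuscript*

**Abstract** Bivariate oblique splits yield compact and readable decision trees, but optimal ones are expensive to find. Bollwein and Westphal gave a branch and bound algorithm for concave impurity measures and proved that it terminates. The best known general bound is quadratic in the number $n$ of samples. We present a randomized algorithm for the real RAM that always returns an optimal split. For $m$ attributes, $k$ classes and samples drawn independently from one arbitrary distribution, its expected time is $m^2n\,(k\log n)^{O(1)}$ for every concave impurity measure. For any fixed number $d\ge2$ of attributes per split, the bound is $m^dn^{d/2}(k\log n)^{O(1)}$, which halves the known exponent. The bound extends to complete greedy trees with an additional factor polynomial in their depth.

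**Keywords** Decision trees · Bivariate oblique splits · Concave impurity measures · Average-case analysis

## 1 Introduction

Decision trees are valued because a person can follow their predictions. Rules of the form

$$aX_{j_1}+b\le X_{j_2}$$

largely preserve this quality, and they express dependencies, such as ratios, that univariate rules can only approximate. Their price is the search. Sorting finds the best univariate split, whereas two attributes admit quadratically many splits.

Bollwein and Westphal [1] organize this search by branch and bound. Their Theorem 3 shows that midpoint branching ends after finitely many iterations, and hence with an optimal split. It does not bound the number of iterations.

We replace this guarantee by a near-linear one, using a different algorithm. The only assumption on the data is that the samples are independent and identically distributed (i.i.d.). The distribution is unknown and may have atoms, collinear support or purely random labels. For example, the result covers a bootstrap sample of any dataset.

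Our main result is Theorem 4. For fixed $d\ge2$ and any concave impurity measure, it gives an optimal split on $d$ of the $m$ attributes in expected time

$$m^d\,n^{d/2}\,(k\log n)^{O(1)}.$$

The output is optimal on every input, and only the time bound needs random data. The contribution is theoretical: the hidden constants and exponents are large, and we report no experiments.

## 2 Related work and contribution

Lubinsky [2] studied exact bivariate splits for two classes, and [1] treats any number of classes and any concave measure. The methods in [3, 4] search for good oblique or bivariate splits without certifying optimality.

The brute-force bound in [1] is $O(n^3)$ per attribute pair. Traversing the dual arrangement [5] improves this to $O(kn^d)$ for $d$ attributes, as is done for halfspace discrepancy in [6]. Chan [7] minimizes the two-class error in the plane in expected time $O((n+r^2)\log n)$ when $r$ samples are misclassified. This is still quadratic at a constant noise rate. Munteanu et al. [8] show that the worst-case exponent $d$ cannot be lowered unless the affine degeneracy conjecture fails.

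The closest algorithmic result is due to Matheny and Phillips [9]. They approximate Lipschitz two-class objectives within an additive error $\varepsilon$ in time about $n+\varepsilon^{-d}$, with a small failure probability. Exactness requires $\varepsilon\approx1/n$, which again costs $n^d$.

We reach the exact optimum at about the cost of $\varepsilon=n^{-1/2}$, without a Lipschitz condition and with polynomial dependence on $k$. To our knowledge, no published exact algorithm for concave measures has an exponent below $d$ for all distributions. Randomness is known to separate good solutions [10] and to shorten branch and bound [11] when coefficients have continuous distributions. Here the only randomness lies in which samples are drawn.

Several ingredients are borrowed. Lemma 2 is a deterministic version of the counting structure in [9] and uses Chazelle's vertex counting [12]. Lemma 3 builds on random sampling and shallow cuttings [13, 14]. Theorem 1 adapts Seidel's proof of the upper bound theorem [15]. Section 5 uses stable exponential weights as in [16], maximal-volume submatrices [17] and symmetrization [18].

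## 3 Preliminaries

### 3.1 Oblique splits and concave impurity measures

Let $n\ge2$. All constants may depend on $d$. For a choice of $d$ attributes, write sample $i$ as $(u_i,v_i)\in\mathbb R^{d-1}\times\mathbb R$. It *satisfies* the rule $p=(a,b)$ if

$$f_i(p):=v_i-a\cdot u_i-b\ge0 .$$

We call $\{f_i=0\}$ the hyperplane of sample $i$. Dividing a split by a coefficient of largest absolute value shows that it suffices to search $\Theta:=(-2,2)^{d-1}\times\mathbb R$ for at most $m^d$ attribute choices. We fix one choice. Each rule in $\Theta$ splits the training set like all rules in some nonempty open subset of

$$C_0:=(-2,2)^{d-1}\times(-b_0,b_0),\qquad b_0:=1+\max_i(|v_i|+2\|u_i\|_1).$$

Slightly lowering $b$ or raising $v_i$ changes no outcome. Counting the open cells of $j$ hyperplanes therefore gives:

**(P)** Any $j$ samples admit at most $(j+1)^d$ outcome vectors. Any $j$ rules divide the samples into at most $(j+1)^d$ parts with equal outcomes.

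Let $N\in\mathbb N^k$ be the vector of class frequencies, and let $c(p)$ be that of the samples satisfying $p$. The frequency-weighted impurity $I$ of a concave measure is homogeneous and superadditive, and hence concave. We minimize $F(c(p))$, where

$$F(z):=I(z)+I(N-z)$$

is concave on $\prod_y[0,N_y]$. The minimum over $\Theta$ is denoted by $F^*$. We use the real RAM and assume that $I$ can be evaluated in $O(k)$ time.

### 3.2 Geometric tools

The notation $\tilde O$ hides powers of logarithms. In Sections 4.3 and 4.4 it also hides powers of the parameters $g$ and $Q$. We use four known results.

- **(T1)** In $O(s\log s)$ time, $s$ points in $\mathbb R^d$ can be divided into $O(\sqrt s)$ parts of size at most $\sqrt s$. Each part lies in a relatively open simplex, and every hyperplane crosses (meets without containing) $O(s^{(1-1/d)/2})$ of these simplices [19].
- **(T2)** Draw $O(\rho\log\rho)$ hyperplanes independently from any distribution. With probability at least $3/4$, they meet every open simplex that a single draw meets with probability above $1/(2\rho)$ [20].
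- **(T3)** The *canonical triangulation* of a polytope recursively joins the lexicographically least vertex of each face to its other facets. For $s$ constraints it has $O(s^{\lfloor d/2\rfloor})$ simplices and takes $\tilde O(s^{\lfloor d/2\rfloor})$ time [21, 22]. An arrangement of $s$ hyperplanes, with logarithmic-time point location, takes $O(s^d)$ time [5, 12].
- **(T4)** After $\tilde O(s^{\lfloor d/2\rfloor})$ expected preprocessing time, membership in an intersection of $s$ halfspaces can be tested in $\tilde O(1)$ time. See [23] for $d\ge4$; planar point location suffices for $d\le3$.

Queries use only signs of polynomials of bounded degree in the query point. They may therefore involve a symbolic $\eta>0$, where an expression gets the sign it has for all sufficiently small $\eta$.

The next lemma combines Seidel's algorithm [24] with (T4); compare [25].

**Lemma 1** *Polyhedra can be preprocessed separately, within the bound of (T4), so that the following take $\tilde O(1)$ expected time:*

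1. *reporting the constraints violated by a point, per reported constraint;*
2. *finding the lexicographic minimum or maximum of the intersection of a box, a flat and translates of at most $d$ of the polyhedra, or detecting that it is empty;*
3. *locating a symbolic point that lies on no real hyperplane in the canonical triangulation of a polytope.*

*Proof* Give the constraints independent random priorities and store them in a search tree with a structure (T4) at every node. This gives item 1 and also finds the first violated constraint. Keep $d$ independent copies.

For item 2, run Seidel's incremental algorithm in priority order, jumping directly to the next violated constraint and recursing on its hyperplane. Let $s$ be the total number of constraints. In a fixed flat, the $j$th constraint changes the optimum with probability at most $(d+1)/j$, whatever the later constraints are. By Chernoff's bound, all $s^{O(1)}$ possible flats have $O(\log s)$ changes, except with probability $s^{-d}$. The recursion has depth $d$ and makes $O(s^d)$ calls in the worst case, so the bound follows.

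For item 3, use item 2 to follow the ray from the least vertex through the point to a facet, and repeat inside that facet. The $d+1$ vertices found identify the simplex. □

## 4 An algorithm for optimal oblique splits

### 4.1 General outline

The lower bounds of [1] use no information about the positions of the undecided samples of a subproblem. Ours use the class frequencies up to less than the square root of the distance to the rules evaluated so far.

A *group* $G$ is a maximal set of samples with the same label and the same outcomes on all evaluated rules. Let $c_G(p)$ count the members of $G$ that satisfy $p$, and put

$$\operatorname{dep}_G(p):=\min\{c_G(p),\,|G|-c_G(p)\}.$$

Then $p$ disagrees with every evaluated rule on at least $\operatorname{dep}_G(p)$ members of $G$.

**Algorithm 1** (integer parameter $Q\ge2k$)

1. Set $\Gamma:=\emptyset$.
2. Form the groups of $\Gamma$, and let $g$ be their number.
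3. Compute the list of Theorem 1 with accuracy $gQ$.
4. Choose a listed rule $p$ with the least lower bound $lb(p)$, as defined in Section 4.5. Evaluate it and add it to $\Gamma$.
5. If the best rule in $\Gamma$ has impurity at most $lb(p)$, return it. Otherwise go to step 2.

### 4.2 Approximate frequencies

Fix a sign and put $\varphi_i:=f_i$ for all $i$, or $\varphi_i:=-f_i$ for all $i$. Sample $i$ is *violated* at $p$ if $\varphi_i(p)<0$.

**Lemma 2** *Let $G_1,G_2$ be sets of samples and $0<\varepsilon\le1/2$. A simplex can be subdivided into simplices in deterministic time $\tilde O(|G_1|+|G_2|+\varepsilon^{-d})$ as follows. For $l=1,2$, each piece carries an interval of length at most $\varepsilon|G_l|$ that contains the number of violated members of $G_l$ at all its interior points. Point location takes $O(\log(1/\varepsilon))$ time.*

*Proof* **Reduction.** A *test* is a property of sample $i$ determined by the signs of $f_i$ at $d+1$ given rules. We first replace $s$ samples of total weight $W$ by $\alpha^{-d}\log^{O(1)}(2/\alpha)$ reweighted ones, in time $\tilde O(s)$. The total weight is preserved, and the weight passing any test changes by at most $\alpha W$.

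Applying (T1) recursively orders the points so that the sign with respect to any hyperplane changes at most $\operatorname{cr}(s)$ times, where

$$\operatorname{cr}(s)\le O(\sqrt s)+O(s^{(1-1/d)/2})\operatorname{cr}(\sqrt s).$$

Repeated points are placed consecutively. The recursion has depth $O(\log\log s)$, so $\operatorname{cr}(s)=\tilde O(s^{1-1/d})$.

Order the lighter half of the samples in this way and pair neighbours. Move the weight of each pair to its first member. These samples weigh at most $2W/s$ each, so a test changes by at most $2(d+1)\operatorname{cr}(s)W/s$. We repeat this step until the claimed size is reached. The errors form a geometric sum that is at most $\alpha W$.

**Hierarchy.** Give the members of $G_l$ weight $1/|G_l|$. Let $\rho\ge2$ and $A\ge1$ be constants chosen below. Put $W_j:=2\rho^{-j}$, let $J$ be the first index with $W_J\le\varepsilon/2$, and set $\beta:=\varepsilon/(4dAJ)$.

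A simplex $\Delta$ of level $j$ holds a list, of weight at most $W_j$, of hyperplanes meeting its interior. For each $l$ it also holds an offset, which is the weight dropped from the list because it is violated throughout the interior. If $j<J$, we reduce the two parts of the list with $\alpha=\beta/W_j$ and then cut $\Delta$.

Let $V(\Delta)$ be the total product weight of the ordered $d$-tuples in the reduced list that meet in a single point interior to $\Delta$. Crossing a segment is a test. Exchanging one factor at a time shows that the reduction changed this quantity by at most $d\beta W_j^{d-1}$.

To cut $\Delta$, let $t=O(\rho\log\rho)$ be the number of draws in (T2). Reduce a copy of the list to constant size with $\alpha=\min\{1/(2\rho),1/(dt^d)\}$. Consider $t$ draws from the copy, with probabilities equal to the weights divided by $W_j$, and an empty draw otherwise. With positive probability, (T2) holds and at most $2t^dV(\Delta)/W_j^d+2$ sets of $d$ drawn hyperplanes meet in a single interior point.

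Triangulate the resulting cells canonically. Each piece is then met by weight at most $W_{j+1}$ of the list. A piece corresponds to a complete chain of faces, which is specified by $d$ independent hyperplanes and $d$ signs. If the chain ends on the boundary of $\Delta$, one of them can be chosen as a facet hyperplane. So there are at most

$$C\bigl(t^{d-1}+t^dV(\Delta)/W_j^d\bigr)$$

pieces, with $C$ independent of $\rho$. Exhaustive search over the copy finds such a cut in constant time.

**Size.** Let level $j$ have $n_j$ simplices, and let $V_j$ be the sum of their values $V(\Delta)$. Then

$$n_{j+1}\le Ct^{d-1}n_j+Ct^dV_j/W_j^d,\qquad V_j\le W_0^d+d\beta\sum_{i\le j}n_iW_i^{d-1}.$$

Choose $\rho$ with $Ct^{d-1}\le\rho^d/2$, and choose $A\ge4Ct^d/\rho^d$. If $n_i\le A\rho^{di}$ for all $i\le j$, where $j<J$, then

$$V_j\le W_0^d(1+2dA\beta/W_j)\le2W_0^d,$$

and so $n_{j+1}\le A\rho^{d(j+1)}$. Each level thus holds $\tilde O(\beta^{-d})$ entries after reduction.

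At a leaf, the true violated weight exceeds the offset by an amount in $[-J\beta,\,W_J+J\beta]$. This interval has length at most $\varepsilon$. □

### 4.3 Subproblems for a single group

Fix a group $G$ and a sign, and let $\operatorname{vio}(p)$ count the violated members of $G$. A rule is *generic* if it avoids all sample hyperplanes and the boundaries of all simplices that we construct.

A *chart of scale $D$* consists of $\tilde O(1)$ sets $S\subseteq G$, a set $R\subseteq G$, and a family of subsets of $G$ called *blocks*. Each $S$ defines the polytope

$$\Pi_S:=\{p\in\overline{C_0}:\varphi_i(p)\ge0\text{ for all }i\in S\}.$$

The hyperplanes of $R$ cut its interior into open convex *cells*. These are our subproblems.

**Lemma 3** *Let $Q\ge1$. In expected time $\tilde O(n^{d/2})$ one can construct charts for all powers of two $1\le D<2n$ that always have the following properties.*

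- *(a) Every generic $p\in C_0$ with $\operatorname{vio}(p)\le D$ lies in some $\Pi_S$.*
- *(b) On the generic points of a cell, $\operatorname{vio}$ varies by at most $\sqrt D/Q$. For a point of $\Pi_S$ as in Lemma 1(3), an interval of that length containing its value is found in expected time $\tilde O(1)$.*
- *(c) Let $z\in\Pi_S$ and $\varphi_i(z)=0$. Suppose that $i\in S$, or that $i\in R$ and its hyperplane meets the interior of $\Pi_S$. Then some block contains $i$ and no sample violated at $z$.*
- *(d) $R$ and the sets $S$ have total size $\tilde O(n/\sqrt D)$. There are $\tilde O(\sqrt D)$ blocks, of total size $\tilde O(n)$.*

*Proof* We treat the scales in decreasing order. Let $\kappa$ be a large integer multiple of $\lceil\ln(nQ)\rceil$.

**Construction.** At the largest scale take only $S=\emptyset$. Otherwise draw $\kappa$ sets $S$, including each sample with probability $1/(4D)$. Triangulate each $\Pi_S$. For a simplex $\Delta$, let $G_\Delta$ be the set of samples violated at one of its vertices.

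Draw $R$ with inclusion probability $\min\{1,\kappa Q/\sqrt D\}$, and put $R_\Delta:=R\cap G_\Delta$. Colour $R$ at random $\kappa$ times, using $1+2\max_\Delta|R_\Delta|$ colours. The blocks are the colour classes and the sets $S$.

Apply Lemma 2 to every $\Delta$, with interval lengths at most $\sqrt D/(4Q)$ for $G_\Delta$ and $1/2$ for $R_\Delta$. All $\varphi_i$ are monotone in $b$ in the same direction. Hence no hyperplane of $R$ meets the interior of a piece.

**Cost.** There are only $n^{O(1)}$ possible sets of violated samples. With high probability, every such set of size above $4\kappa D$ meets every $S$, so $|G_\Delta|=O(\kappa D)$. Chernoff's bound gives $|S|=\tilde O(n/D)$, $|R_\Delta|=\tilde O(\sqrt D)$ and (d). By (T3), Lemma 1 and Lemma 2, the cost is

$$\tilde O\bigl((n/D)^{\lfloor d/2\rfloor}D^{d/2}\bigr)=\tilde O(n^{d/2}).$$

**Verification.** We repeat the scale if a size bound or one of the following tests fails.

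For (a), which is trivial at the largest scale, consider every piece of scale $2D$ whose interval begins at or below $D$. We test whether it lies in some new $\Pi_S$. Each of its vertices violates at most $2D$ samples, so each $S$ succeeds with constant probability. The test implies (a) by induction.

For (b), give the members of $R$ random integers from a large polynomial range. Label each piece by the sum over its violated members of $R$. These labels are obtained by traversing the arrangement of $R_\Delta$ and using point location. For every $\Pi_S$, we test whether the intervals of equally labelled pieces together span at most $\sqrt D/Q$. Pieces of the same cell have the same label, so this implies the first part of (b). The second part follows from Lemmas 1 and 2.

With high probability, different cells of $\Pi_S$ have different labels, and $R$ separates all generic pairs that are separated by more than $\sqrt D/(2Q)$ members of $G$. The test then succeeds.

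For (c), we test whether, for every $\Delta$ and every $i\in R_\Delta$, some colouring gives $i$ a colour that is unique in $R_\Delta$. Each colouring does so with probability at least $1/2$. If $i\in S$, the block $S$ proves (c). Otherwise $\Pi_S$ has points violating $i$ arbitrarily close to $z$. So $i\in R_\Delta$ for some closed simplex $\Delta\ni z$, and the corresponding colour class proves (c).

All tests fit within the stated cost, and a union bound shows that they succeed together with high probability. □

### 4.4 Subproblems for all groups

Different groups may need different scales at the same rule. We find a representative for each required intersection of cells by linear programming.

**Theorem 1** *Let the samples be divided into $g$ groups, and let $Q\ge1$ be an accuracy. In expected time $n^{d/2}(gQ\log n)^{O(1)}$ one can compute a list of symbolic rules $p\in C_0$ with intervals $J_G(p)$ such that always:*

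1. *$J_G(p)$ contains $c_G(p)$ and has length at most $\sqrt{\operatorname{dep}_G(p)}/Q$;*
2. *for each $q\in\Theta$, some listed $p$ satisfies $c_G(q)\in J_G(p)$ for all $G$.*

*Proof* Build the charts for all groups and both signs with $Q':=18Q$. For a chart $X$, let $\mathcal H_X$ consist of the hyperplanes $\{\varphi_i=\pm\eta\}$ for $i$ in $R$ or in some $S$. Let $\mathcal P_X$ contain, for each block, the two polyhedra

$$\{\varphi_i\ge\eta\text{ for all }i\text{ in the block}\},\qquad\{\varphi_i\ge-\eta\text{ for all }i\text{ in the block}\}.$$

Let $C_\eta$ be the closed box obtained by shrinking $C_0$ by $\eta$. We treat it as one more chart, whose lists are its facet hyperplanes and the box itself. By (d), we have $|\mathcal H_X||\mathcal P_X|\le\bar n$ for some $\bar n=\tilde O(n)$, and all blocks can be preprocessed in time $\tilde O(n^{d/2})$.

**The list.** Consider all sequences of charts $X_1,\dots,X_d$ and all $E\subseteq\{1,\dots,d\}$ with

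$$\prod_{j\in E}|\mathcal H_{X_j}|\prod_{j\notin E}|\mathcal P_{X_j}|\le\bar n^{d/2}.\tag{1}$$

In all possible ways, choose a member of $\mathcal H_{X_j}$ for $j\in E$ and a member of $\mathcal P_{X_j}$ for $j\notin E$. Intersect them with $C_\eta$. For both lexicographic extremes $v$ of a nonempty intersection, list

$$p:=v+(\eta^2,\dots,\eta^{d+1}).$$

Since $v$ is affine in $\eta$, the point $p$ lies on no real hyperplane. By Lemma 1, the list takes expected time $\tilde O(n^{d/2})$.

**Representatives.** We may assume that $q\in C_0$ is generic. For each $G$, take the sign with $\operatorname{vio}(q)=\operatorname{dep}_G(q)$ and the least scale $D\ge\operatorname{dep}_G(q)$. By (a), a cell of this chart contains $q$. We claim that some listed point lies in all these cells.

Their intersection is described by strict inequalities. These come from the box, the sets $S$, and those members of $R$ whose hyperplanes meet the interior of the respective $\Pi_S$. Replace each “$>0$” by “$\ge\eta$”. Let $v$ be a vertex of the resulting nonempty polytope, and choose $d$ independent constraints that are tight at $v$.

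Suppose one of them is $\varphi_i(v)=\pm\eta$. Moving $v$ by $\eta$ along the $b$-axis gives a point $z\in\Pi_S$ with $\varphi_i(z)=0$. By (c), some member of $\mathcal P_X$ contains $v$ and lies in $\{\varphi_i\ge\varphi_i(v)\}$. For a box constraint, $C_\eta$ plays this role. We thus obtain independent affine functions $\psi_1,\dots,\psi_d$ vanishing at $v$, together with polyhedra $P_j\in\mathcal P_{X_j}$, such that

$$\{\psi_j=0\}\in\mathcal H_{X_j},\qquad v\in P_j\subseteq\{\psi_j\ge0\}.$$

Let $w_j$ be the direction that increases $\psi_j$ and fixes the other functions. Let $E$ index the lexicographically negative directions. The intersection belonging to $E$ contains $v$ and lies in $v+\operatorname{cone}(w_j:j\notin E)$, so $v$ is its minimum. Likewise, $v$ is the maximum of the intersection belonging to the complement of $E$.

The left sides of (1) for $E$ and its complement have product at most $\bar n^d$, so one of the two sets satisfies (1). Hence the point $p$ derived from $v$ is listed. It lies in all the cells because $v$ has slack $\eta$.

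**Intervals.** For any listed $p$ and any $G$, query a polytope of least scale that contains $p$. By (a) and (b), this gives an integer $x\in[0,|G|]$ satisfying the first inequality below. If $p$ represents $q$, then (b) gives the second:

$$|x-c_G(p)|\le\frac{2\sqrt{\operatorname{dep}_G(p)}}{Q'},\qquad|c_G(p)-c_G(q)|\le\frac{2\sqrt{\operatorname{dep}_G(q)}}{Q'}.$$

At depth zero these hold by integrality. Put $\bar x:=\min\{x,|G|-x\}$. Each error is at most half the respective depth, so

$$\tfrac12\operatorname{dep}_G(p)\le\bar x\le\tfrac32\operatorname{dep}_G(p),\qquad\operatorname{dep}_G(q)\le4\bar x.$$

The interval $J_G(p):=[x-7\sqrt{\bar x}/Q',\,x+7\sqrt{\bar x}/Q']$ therefore has both properties. □

The symbolic rule chosen in step 4 is converted to a real rule with the same outcomes in $O(n)$ time, by fixing a small enough $\eta$.

### 4.5 Lower bounds and termination

For a listed $p$, let $D_y(p)$ be the largest $\operatorname{dep}_G(p)$ over the groups of class $y$, or zero if there are none. Add the intervals of these groups, round inwards to integers and intersect with $[0,N_y]$. Step 3 uses accuracy $gQ$, so this yields a box with side lengths

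$$\omega_y\le\sqrt{D_y(p)}/Q\le N_y/(2k).\tag{2}$$

To avoid its $2^k$ corners, we enclose the box in a simplex. If the lower end of side $y$ is at most $N_y/2$, let $z^0_y$ be this end and set $s_y:=1$. Otherwise let $z^0_y$ be the upper end and set $s_y:=-1$. Put $z^y:=z^0+s_yk\omega_y\mathbf e_y$.

By (2), the points $z^0,\dots,z^k$ lie in the domain of $F$. Their convex hull contains the box. Hence

$$lb(p):=\min_{0\le y\le k}F(z^y)$$

bounds $F$ from below on the box. We also define the convex set

$$\mathcal K:=\Bigl\{z\in\prod_y[0,N_y]:F(z)\ge F^*\Bigr\},$$

which contains $c(q)$ for every $q\in\Theta$.

**Theorem 2** *Algorithm 1 returns an optimal rule after finitely many rounds. In every round but the last, there are a class $y$ with $D_y(p)\ge Q^2$ and a sign such that the chosen rule satisfies*

$$c(p)\pm\delta\mathbf e_y\notin\mathcal K\quad\text{for all }\delta\ge4k\sqrt{D_y(p)}/Q.$$

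*Proof* By Theorem 1, some box contains an optimal frequency vector. So the chosen rule has $lb(p)\le F^*$, and a returned rule is optimal.

Suppose the round is not the last. Let $z$ be the vertex attaining $lb(p)$, and write $c=c(p)$. Then $F(z)\le F^*$ and $F(z)<F(c)$. If $2z-c$ were in $\mathcal K$, concavity would give

$$F(z)\ge\tfrac12\bigl(F^*+F(c)\bigr)>F(z).$$

Thus $2z-c\notin\mathcal K$. We can write $2z-c=c+\sum_y\theta_y\omega_y\mathbf e_y$ with $\sum_y|\theta_y|\le4k$. By convexity, some point $c\pm4k\omega_y\mathbf e_y$ lies outside $\mathcal K$, and so do all points further along this ray.

Necessarily $\omega_y\ge1$, so (2) gives the assertion. In particular, $p$ splits the data differently from all earlier rules, which proves termination. □

## 5 Running time on random training data

### 5.1 Preliminary definitions

Let $H\subseteq\{0,1\}^M$ be a nonempty set of outcome vectors on $M$ fixed samples, so that (P) holds. Let $\lambda\ge\ln|H|$ be an integer larger than a suitable constant. For a uniformly random $\xi\in\{0,1\}^M$ and an arbitrary fixed function $\gamma:H\to\mathbb R$, put

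$$Z(h):=\langle\xi,h\rangle-\gamma(h).$$

We write $B(h,r)$ for the Hamming ball in $H$. For $Y:H\to\mathbb R$ with maximum $Y^*$, let $A_Y(\delta):=\{h:Y(h)\ge Y^*-\delta\}$. Let $\nu_Y(\delta,\sigma)$ be the largest size of a subset of $A_Y(\delta)$ with pairwise distances at least $\sigma$. We omit the index when $Y=Z$.

Our aim is to show that $\nu(\delta,\sigma)$ is small when $\delta$ is somewhat below $\sqrt\sigma$. We use a substitute for $\nu$ that is stable under small changes of $\xi$. Given $\sigma$ and $\tau$, define

$$\mu(h):=e^{(Y(h)-Y^*)/\tau},\qquad w_Y(h):=\frac{\mu(h)}{1+\mu(B(h,2\sigma))},\qquad W(Y):=\sum_hw_Y(h).$$

The weight of a set is the sum of its weights. The weight of a tuple is their product.

**Lemma 4**

1. *The elements outside $A_Y(\lambda\tau)$ have total weight at most $1$, and $W(Y)\le\nu_Y(\lambda\tau,\sigma)+1$.*
2. *If $h\in A_Y(\tau)$, then $B(h,2\lambda\sigma)$ has weight at least $1/6$. Hence $\nu_Y(\tau,5\lambda\sigma)\le6W(Y)$.*
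3. *If $Y'\le Y+\tau$ everywhere and $Y'(h)\ge Y(h)-\tau$, then $w_{Y'}(h)\ge e^{-2}w_Y(h)$.*

*Proof* The elements outside $A_Y(\lambda\tau)$ weigh at most $|H|e^{-\lambda}\le1$. The others are covered by $\nu_Y(\lambda\tau,\sigma)$ balls of radius $\sigma$. Such a ball lies in $B(h,2\sigma)$ for each of its members $h$, so it weighs at most $1$.

For item 2, let $\mu_j:=\mu(B(h,2j\sigma))$. These numbers lie in $[e^{-1},e^\lambda]$, so $\mu_{j+1}\le e\mu_j$ for some $j\le\lambda$. That ball weighs at least $\mu_j/(1+\mu_{j+1})\ge1/(2e)$.

Item 3 follows after multiplying the numerator and denominator of $w_Y$ by $e^{Y^*/\tau}$. □

### 5.2 Near-maximizers within one ball

**Lemma 5** *Let $H$ lie in a ball of radius $D$ and let $1\le\sigma\le D$. Suppose that $\tau:=\sigma/(\lambda^4\sqrt D)$ is at least $\lambda D^{1/4}$. Then, except with probability $7e^{-\lambda}$,*

$$\nu(\tau,5\lambda\sigma)\le(\lambda^3D/\sigma)^d.$$

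*Proof* Complementing a coordinate in $H$ and in $\xi$ only changes $\gamma$ and adds a term independent of $h$. So we may take the centre to be $0$ and view each $h$ as a set of size at most $D$.

For a tuple $J\in H^\lambda$, let $U_J$ be the union of its members. Call $\xi$ *balanced* if $|\sum_{i\in V}(\xi_i-\frac12)|\le\lambda\sqrt{|V|}$ for all sets $V$ of the form $U_J$ or $h\cap U_J$. By Hoeffding's inequality, this fails with probability at most $4e^{\lambda(\lambda+1)-2\lambda^2}\le e^{-\lambda}$.

Put $\pi:=1/(\lambda^2\sqrt D)$. For a bit vector $\zeta$ define

$$Y_\zeta(h):=\langle\zeta,h\rangle-\gamma(h)-\pi|h|/2 .$$

This function does not depend on $J$. Now fix $J$, and obtain $\xi'$ from $\xi$ by flipping each zero in $U_J$ independently with probability $\pi$. The law of $\xi'$ has density at most $e^{\pi x}$ relative to the uniform law, where $x$ is the excess of ones over zeros in $U_J$.

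Given a balanced $\xi$, the number of flips in $h$ has mean within $1$ of $\pi|h\cap U_J|/2$ and variance at most $\sqrt D/\lambda^2$. The total number of flips has mean at most $\sqrt D$. Bernstein's and Markov's inequalities show that, with probability at least $1/2$, there are at most $4\sqrt D$ flips and

$$\Bigl|Y_{\xi'}(h)-Z(h)+\frac\pi2|h\setminus U_J|\Bigr|\le\tau\quad\text{for all }h\in H.\tag{3}$$

In this case $x\le2\lambda\sqrt{\lambda D}+8\sqrt D$, so the density at $\xi'$ is at most $e$.

Suppose also that all members of $J$ lie in $A(\lambda\tau)$, and write $Y=Y_{\xi'}$. By (3) and Lemma 4(3), we have $w_Y(J)\ge e^{-2\lambda}w_Z(J)$. Moreover $Y^*\ge Z^*-(\lambda+1)\tau$, so every $h\in A_Y(\lambda\tau)$ satisfies

$$|h\setminus U_J|\le(4\lambda+4)\tau/\pi\le\sigma/4.$$

Two such elements at distance at least $\sigma$ differ on at least $\sigma/2$ of the at most $\lambda D$ coordinates of $U_J$. With positive probability, $\lceil6\lambda^2D/\sigma\rceil$ random coordinates of $U_J$ distinguish all these pairs. By (P) and Lemma 4(1),

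$$W(Y)\le T:=(6\lambda^2D/\sigma+2)^d+1.$$

Combining these facts, with $\zeta$ uniform, we get

$$\mathbb E\bigl[w_Z(J);\ \xi\text{ balanced},\ J\in A(\lambda\tau)^\lambda\bigr]\le2e^{2\lambda+1}\,\mathbb E\bigl[w_{Y_\zeta}(J);\ W(Y_\zeta)\le T\bigr].$$

Summing over $J$ and using Lemma 4(1) gives

$$\mathbb E\bigl[(W(Z)-1)_+^\lambda;\ \xi\text{ balanced}\bigr]\le2e\,(e^2T)^\lambda.$$

Hence $W(Z)\le1+e^3T$ except with probability $(2e+1)e^{-\lambda}$. Lemma 4(2) completes the proof. □

### 5.3 Thinning the near-maximizers

Using Lemma 5 at every scale would multiply its bounds. The next lemma resets the count to $P:=\lambda^{2d^2+9}$.

**Lemma 6** *Let $1\le T\le e^\lambda$ be an integer, $\delta\ge P$ and $\delta TP\le\sqrt\sigma$. Then*

$$\Pr\bigl[\nu(\delta TP,\sigma)\le T\text{ and }\nu(\delta,P\sigma)>P\bigr]\le2e^{-\lambda}.$$

*Proof* We use the weights with parameters $\sigma$ and $\tau:=\delta TP/\lambda$. Put $L:=\lceil\lambda^6\sigma\rceil$.

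Call $J=(h_0,\dots,h_\lambda)$ *regular* if there are disjoint coordinate sets $G_1,\dots,G_\lambda$ of size $L$ with two properties:

- every $h_j$ is constant on every $G_l$;
- the matrix $\Lambda:=(h_j(G_l)-h_0(G_l))_{j,l\ge1}$ has an inverse with entries in $[-3,3]$.

Fix such sets for each regular tuple. Call $J$ *tied* if every ball $B(h_j,2\lambda\sigma)$ meets $A(\delta)$.

**Step 1: if $\nu(\delta,P\sigma)>P$, the regular tied tuples weigh at least $6^{-\lambda-1}$ in total.**

Take $\lambda^d+1$ elements of $A(\delta)$ at pairwise distance at least $P\sigma$, and call one of them $h_0$. By (P), they divide the coordinates into at most $(\lambda^d+2)^d$ parts. The parts of size below $2L$ contain fewer than $P\sigma$ coordinates in total. So the matrix $(h(G)-h_0(G))$, with one column for each remaining part $G$, has distinct rows.

Among its square submatrices $\Lambda$ of order $j\le\lambda$, including the empty one, choose one that maximizes $3^j|\det\Lambda|$. If $j<\lambda$, every entry of its Schur complement has absolute value at most $1/3$. Two rows that agree on the columns of $\Lambda$ then differ by at most $2/3$ in every column, and so are equal. By (P) there would be at most $\lambda^d$ rows, a contradiction. Thus $j=\lambda$, and Cramer's rule bounds the entries of $\Lambda^{-1}$ by $3$.

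Now replace $h_0$ and the $\lambda$ chosen elements by arbitrary elements within distance $2\lambda\sigma$ of them. This affects at most $2\lambda(\lambda+1)\sigma\le L$ coordinates, so the new tuple is regular and tied. Lemma 4(2) gives the claim.

**Step 2: ties are unlikely.**

Call $\xi$ *balanced* if the numbers of ones and zeros differ by at most $2\lambda\sqrt L$ on every $G_l$ of every regular tuple. As before, this fails with probability at most $e^{-\lambda}$. Fix a regular $J$ and set

$$\begin{aligned}X_J(\xi)&:=w_Z(J)\,\mathbf 1[\xi\text{ balanced},\ W(Z)\le2T,\ J\text{ tied}],\\ X'_J(\xi)&:=w_Z(J)\,\mathbf 1[W(Z)\le2e^2T].\end{aligned}$$

Let the $\theta_i$ be independent and uniform on $[0,1]$, and put $\xi^0_i:=\mathbf 1[\theta_i\le1/2]$. Let $r:=\lambda T$. For $t\in\{1,\dots,r\}^\lambda$, obtain $\xi^t$ by raising the threshold on each $G_l$ to $1/2+t_l\lambda^3\delta/L$.

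We have $r\lambda^3\delta\le\sqrt\sigma\le\sqrt L/\lambda^3$. Using $\ln(1+x)\ge x-x^2$, the density of $\xi^t$ at a balanced vector is at least $\exp(-4/\lambda-4/\lambda^5)\ge1/2$. Therefore

$$\mathbb EX_J(\xi)\le2\,\mathbb EX_J(\xi^t).\tag{4}$$

A *slice* is the set of coordinates that flip when one $t_l$ increases from $s-1$ to $s$, where $1\le s\le r$. Call $\theta$ *good* if every slice

- has size within $\delta$ of its mean $\lambda^3\delta$, and
- contains at most $\delta$ coordinates on which $h$ and $h_j$ differ, for each $j$ and each $h\in B(h_j,2\lambda\sigma)$.

The second count has mean at most $2\delta/\lambda^2$. By Chernoff's bound, each of these at most $e^{4\lambda}$ conditions fails with probability at most $2e^{-\delta/(3\lambda^3)}$. So $\theta$ is good except with probability $e^{-\lambda^5}$.

Let $\theta$ be good, and suppose that $J$ is tied at both $\xi^t$ and $\xi^{t'}$, where $z:=t-t'\ne0$. Passing from $t'$ to $t$ changes the maximum of $Z$ on $B(h_j,2\lambda\sigma)$ by $\lambda^3\delta\sum_lz_lh_j(G_l)$, up to an error of $2\delta\|z\|_1$. Comparing ball $j$ with ball $0$ gives

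$$\lambda^3\delta\|\Lambda z\|_\infty\le2\delta+4\delta\|z\|_1\le6\delta\|z\|_1\le18\lambda^2\delta\|\Lambda z\|_\infty .$$

This is impossible for $\lambda>18$. So $J$ is tied for at most one $t$.

Furthermore, $\xi^t$ and $\xi^0$ differ in at most $2\lambda^5T\delta\le\tau$ coordinates. By Lemma 4(3), all weights agree up to a factor $e^2$. Hence, for good $\theta$,

$$\sum_tX_J(\xi^t)\le e^{2(\lambda+1)}X'_J(\xi^0).$$

We average (4) over $t$, sum over $J$ and use $X_J\le1$. For large $\lambda$ this yields

$$\sum_J\mathbb EX_J\le\frac{2(2e^4T)^{\lambda+1}}{(\lambda T)^\lambda}+2e^{\lambda(\lambda+1)-\lambda^5}\le6^{-\lambda-1}e^{-\lambda}.$$

On the event in the lemma, a balanced $\xi$ has $\sum_JX_J\ge6^{-\lambda-1}$, by Lemma 4(1) and Step 1. Markov's inequality completes the proof. □

**Theorem 3** *There is an integer $c_1=c_1(d)$ such that, for every $\sigma\ge\lambda^{c_1}$,*

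$$\Pr\bigl[\nu(\sqrt\sigma/\lambda^{c_1},\sigma)>\lambda^{c_1}\bigr]\le11M|H|e^{-\lambda}.$$

*Proof* Put $T:=(5\lambda^4P^8)^d$ and $Q_0:=5\lambda^5P^9T$. Let $\mathcal E(D)$ be the event $\nu(\sqrt D/Q_0,D)\le P$. It always holds for $D>M$. We show that, for $D\ge\lambda^{c_1}$, the event $\mathcal E(D)$ implies $\mathcal E(D/P^6)$ except with probability $11|H|e^{-\lambda}$. A large $c_1$ ensures the lower bounds on $\tau$ and $\delta$ required by the lemmas.

Write $\delta:=\sqrt D/Q_0$, and let $\nu_h$ denote $\nu$ for the restriction of $Z$ to $B(h,D)$. For every $h\in H$, Lemma 5 with separation $D/(5\lambda P^8)$ gives

$$\nu_h(\delta TP,D/P^8)\le T.$$

Lemma 6 then gives $\nu_h(\delta,D/P^7)\le P$.

On $\mathcal E(D)$, the set $A(\delta)$ is covered by $P$ balls of radius $D$. Its elements are also within $\delta$ of the maximum of any ball containing them. So $\nu(\delta,D/P^7)\le P^2$. Applying Lemma 6 to $H$, with $P^2$ in place of $T$, gives

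$$\nu(\delta/P^3,D/P^6)\le P,$$

which is $\mathcal E(D/P^6)$. At most $M$ such steps along the values $D=\sigma P^{6j}$ reach $\mathcal E(\sigma)$. We choose $c_1$ with $\lambda^{c_1}\ge Q_0$. □

### 5.4 The number of rounds

**Lemma 7** *There is a constant $c_2$ with the following property. Take any pool of at most $M$ labelled samples, where $M\ge2$, and keep each independently with probability $1/2$. Let $\lambda\ge c_2\ln M$ be an integer. Except with probability $M^{c_2}e^{-\lambda}$, every execution of Algorithm 1 on the kept samples with $Q=6k\lambda^{c_1}$ has $(k\lambda)^{O(1)}$ rounds.*

*Proof* Fix a class $y$ occurring in the pool, and condition on the selection in all other classes. Let $\xi$ be the selection in class $y$. Let $H$ be the set of outcome vectors of $\Theta$ on the pool samples of this class.

The set $\mathcal K$ is determined by $N_y$ and the frequency vector of an optimal rule. By (P), it is one of at most $(M+1)^{d+2}$ candidates that do not depend on $\xi$. For each candidate define

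$$\gamma^+(p):=\sup\{z_y:z\in\mathcal K,\ z_{y'}=c_{y'}(p)\text{ for all }y'\ne y\},$$

with value $0$ if the set is empty. This function takes finitely many values. Let $\gamma(h)$ be its least value over the rules with outcome vector $h$.

For the true $\mathcal K$ we have $Z\le0$ everywhere. If $c(p)+\delta\mathbf e_y\notin\mathcal K$, then the outcome vector of $p$ has $Z\ge-\delta$, so it lies in $A(\delta)$. The direction $-\mathbf e_y$ is treated in the same way, with the infimum and the bits $1-\xi_i$.

Apply Theorem 3 to all classes in the pool, all candidates, both directions and all powers of two $\sigma\in[\lambda^{c_1},M]$. The total failure probability is at most $M^{c_2}e^{-\lambda}$.

To every round but the last, assign the class and sign from Theorem 2 and the power of two with $\sigma\le D_y(p)<2\sigma$. Then $\sigma\ge Q^2/2\ge\lambda^{c_1}$ and

$$4k\sqrt{D_y(p)}/Q\le\sqrt\sigma/\lambda^{c_1}.$$

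The rule $p$ differs from every earlier rule on at least $\sigma$ samples of class $y$. So at most $\lambda^{c_1}$ rounds receive the same assignment, and there are $O(k\lambda)$ assignments. □

**Theorem 4** *Fix $d\ge2$. There is a randomized algorithm that returns an optimal split on $d$ of the $m$ attributes for every training set and every concave impurity measure. It always takes $O(km^dn^d)$ time. If the $n$ samples are i.i.d. from any distribution on $\mathbb R^m\times\{1,\dots,k\}$, its expected time is*

$$m^d\,n^{d/2}\,(k\log n)^{O(1)}.$$

*The constants depend only on $d$. For bivariate splits the bound is $m^2n\,(k\log n)^{O(1)}$.*

*Proof* For each attribute choice, alternate the steps of Algorithm 1 with those of the $O(kn^d)$ arrangement traversal, and stop when either finishes. With Theorem 2, this gives correctness and the worst-case bound.

For the analysis, draw a pool of $2n$ i.i.d. samples and keep each with probability $1/2$. Exactly $n$ are kept with probability at least $1/(2n+1)$. Conditional on this event, the kept samples are distributed as the training set.

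With $\lambda$ a large multiple of $\lceil\ln(2n)\rceil$, the conclusion of Lemma 7 therefore fails for the training set with probability at most $n^{-d}$. This case adds $O(k)$ to the expected time. Otherwise there are $(k\lambda)^{O(1)}$ rounds. By (P), each has $g\le k(|\Gamma|+1)^d=(k\lambda)^{O(1)}$ groups, so Theorem 1 bounds its expected cost by $n^{d/2}(k\lambda)^{O(1)}$. Summing over the attribute choices completes the proof. □

## 6 Extensions

### 6.1 Building the whole tree

The samples in a lower node are not i.i.d., because the splits above it depend on them. The exponential tail in Lemma 7 is strong enough to handle this.

**Theorem 5** *Fix $d\ge2$ and a concave impurity measure. On $n$ i.i.d. samples, a greedy tree with depth limit $\ell$ and an optimal $d$-variate split in every internal node can be built in expected time $m^dn^{d/2}(k\ell\log(mn))^{O(1)}$.*

*Proof* Use the same pool of $2n$ samples. By (P), sequences of fewer than $\ell$ rules with prescribed outcomes cut out $(mn)^{O(\ell)}$ subsets of the pool. This family does not depend on the selection, and the data in every internal node are the kept part of one of its members.

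Apply Lemma 7 to all these subsets and all attribute choices, with $\lambda$ a large multiple of $\ell\lceil\ln(2mn)\rceil$. Even after conditioning on $n$ kept samples, the failure probability is at most $n^{-d}$. The arrangement traversal bounds the cost of a failure by $O(\ell km^dn^d)$.

Otherwise a node with $n'$ samples has expected cost $m^d(n')^{d/2}(k\lambda)^{O(1)}$. The sizes $n'$ at each depth sum to at most $n$, and $d/2\ge1$. □

### 6.2 Limits of the exponent

Let $d\ge3$ and $0<\varepsilon\le d/2-1$. Suppose that the two-class classification error could be minimized in expected time $O(n^{d/2-\varepsilon})$, uniformly over all distributions.

Given any $s$ labelled points, draw $n=\Theta(s^2\log s)$ of them with replacement. By Hoeffding's inequality, with high probability all $O(s^d)$ halfspace error rates are estimated with error below $1/(2s)$. An optimal classifier for the sample is then optimal for the given points.

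This would solve the worst-case problem with bounded error in time $\tilde O(s^{d-2\varepsilon})$. By the reduction in [8], the exponent $d/2$ is therefore optimal if the affine degeneracy conjecture holds for randomized algorithms.

## 7 Conclusion and future work

On i.i.d. data, an optimal bivariate split for a pair of attributes costs no more than sorting, up to factors polynomial in $k$ and $\log n$. For any fixed number $d\ge2$ of attributes, the exponent drops from $d$ to $d/2$. These expected bounds hold for all distributions and all concave impurity measures.

The present construction is not meant for practical use. A natural next step is to test whether a simplified form of its lower bounds accelerates the procedure of [1]. It also remains open whether work can be shared between attribute choices to reduce the factor $m^d$.
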